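# Random Features for Sums of Semigroup Kernels and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrices give nearly linear-time random features for several classical kernels. We ask whether this speed survives when kernels are added together. We require an exactly unbiased estimate with variance at most $k(x,x)k(y,y)/D$, and we count operations on real numbers. Consider the sum of $\sqrt d$ copies of a nondegenerate product semigroup kernel on disjoint blocks of $\sqrt d$ coordinates, and let $D=d$. Up to logarithmic factors, we prove that every feature map needs $d^{\omega/2}$ operations, where $\omega$ is the exponent of matrix multiplication. The usual architectures with one hidden layer need $d^{3/2}$. For a related quadratic semigroup kernel we prove the same $d^{\omega/2}$ bound and give a matching algorithm, so its features can be computed in time $d^{1+o(1)}$ if and only if $\omega=2$. The obstruction disappears if half of the features enter the inner product with a minus sign. We construct such signed features in time $\tilde O(d+D)$ for block sums of exponential-semigroup or reciprocal-semigroup kernels on the unit cube.

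## 1 Introduction

Random features replace a kernel by an inner product of explicit vectors, so that linear methods can be used on large datasets (Rahimi and Recht 2007). Computing $D$ features of a $d$-dimensional input directly takes time $O(Dd)$. Since Fastfood (Le, Sarlós, and Smola 2013), a central goal has been to reduce this to nearly $d+D$ without losing accuracy. That goal has now been reached for radial kernels (Mahabadi, Silwal, and Wagner 2026).

For histograms and other nonnegative data, a natural class consists of the semigroup kernels

$$k(x,y)=k(x+y)=\int e^{-w^t(x+y)}\,p(dw), \tag{1}$$

where $p$ is a distribution on $\mathbb R_+^d$ (Berg, Christensen, and Ressel 1984; Yang et al. 2014). Mukuta, Ushiku, and Harada (2018) gave fast features when $p$ is a product distribution, and proposed extending fast features to more kernels.

The first step beyond a product is a mixture of products, that is, a sum of kernels. Such a sum arises when an image has one histogram for each of $B$ cells. Sums are easy for shift-invariant kernels: every term has a fixed share of $k(x,x)$ and receives that share of the features. For semigroup kernels the shares depend on the input, and any one cell can dominate. The obvious remedy is to give all cells $D$ features, at cost $BD$.

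In this paper we show that a nearly linear-time remedy would also multiply matrices in nearly quadratic time. Conversely, fast matrix multiplication gives optimal features for a quadratic kernel. We also show that a small change in the definition of a feature map restores nearly linear time.

All results use the unbiasedness and variance requirement (2) and the real-number model of Section 2. Our contributions are the following.

- For $\sqrt d$ blocks of $\sqrt d$ coordinates and $D=d$, features for the sum of copies of any nondegenerate product semigroup kernel cost at least $d^{\omega/2}$, up to logarithms. This holds even if all linear maps are free (Theorem 4).
- For a quadratic semigroup kernel in the same regime, the optimal cost is $d^{\omega/2+o(1)}$ (Corollary 1). Blockwise TensorSketch costs about $d^{3/2}$.
- For architectures with one hidden layer, the cost $BD$ is unconditionally optimal up to logarithms for these sums of product kernels, when $B$ and $D$ are polynomial in the block size (Theorem 3).
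- We introduce *signed multilevel random features*. They have nearly linear cost for kernels built from the exponential-semigroup and reciprocal-semigroup kernels on the unit cube by a fixed number of layers of arbitrary sums and pairwise products (Theorems 1 and 2).

## 2 Background

A random estimate $\hat k$ of a kernel $k$ has **accuracy $D$** if, for all inputs $x,y$,

$$E[\hat k(x,y)]=k(x,y),\qquad \mathrm{Var}[\hat k(x,y)]\le \frac{k(x,x)\,k(y,y)}{D}. \tag{2}$$

This is the guarantee of random Fourier features and, up to a constant, of TensorSketch of fixed degree. It means variance $1/D$ for the normalized kernel. Normalization matters for semigroup kernels because $k(x,x)$ can be exponentially small in $d$. Random Laplace features have variance $(k(2z)-k(z)^2)/D$ with $z=x+y$, which can exceed (2) by an exponential factor. Our lower bounds do not apply to that guarantee, or to an absolute variance bound $1/D$.

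**Ordinary features** use $\hat k(x,y)=\langle\Psi(x),\Psi(y)\rangle$ for a random map $\Psi$ into a Euclidean space of any dimension. **Signed features** use

$$\hat k(x,y)=\langle\Psi^+(x),\Psi^+(y)\rangle-\langle\Psi^-(x),\Psi^-(y)\rangle .$$

The map is drawn once, independently of the data, and may store arbitrary real constants. It is then evaluated deterministically. One step is a comparison, a rounding, a memory access, or a real-analytic function of at most two numbers, such as $+,\times,\div,\sqrt{\ },\exp$ or $\cos$. The **cost** is the supremum over inputs of the expected number of steps. The notation $\tilde O$ hides a fixed power of $\log(d+D)$.

We study two kernels with $B$ blocks. The first is

$$k_{\rm sum}(x,y)=\sum_{b=1}^B\prod_{j=1}^n k_1(x_{bj},y_{bj}),\qquad x,y\in(0,1)^{Bn}. \tag{3}$$

We always assume that $k_1$ is **nondegenerate**: $k_1(x,y)=\langle\phi(x),\phi(y)\rangle$ for a real-analytic map $\phi$ from $(0,1)$ into a Hilbert space, $\|\phi\|$ is not constant, and the range of $\phi$ is not contained in a one-dimensional subspace. Every semigroup kernel whose weight distribution $p_1$ is not a point mass qualifies, with $\phi(x)=e^{-wx}\in L^2(p_1)$. So does the softmax factor $e^{xy}$.

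The second is the quadratic kernel

$$k_{\rm pair}(x,y)=\sum_{b=1}^B\langle u_b(x),u_b(y)\rangle\,\langle v_b(x),v_b(y)\rangle,\qquad x,y\in(0,\infty)^{2Bn}, \tag{4}$$

where $u_b(x)=(e^{-x_{bj}})_{j\le n}$ and $v_b(x)=(e^{-x_{bj}})_{n<j\le 2n}$. Up to a constant factor it has the form (1).

The *rank* of a bilinear map is the least number of products of two linear forms whose linear combinations give all its outputs. Its *border rank* is at most $\rho$ if it is a limit of maps of rank at most $\rho$. For every $\epsilon>0$, two $a\times a$ matrices can be multiplied in $O(a^{\omega+\epsilon})$ operations, and $\omega$ is the same over $\mathbb R$ and $\mathbb C$.

We use the asymptotic sum inequality (Schönhage 1981) in the following form. If $M$ independent products of an $a\times M$ and an $M\times a$ matrix together have border rank at most $\rho$, where $\rho>M$, then

$$M\,(Ma^2)^{\omega/3}\le\rho. \tag{5}$$

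## 3 Related Work

We concentrate on the time needed to evaluate features. Table 1 summarizes the bounds.

**Table 1:** Cost of accuracy $D$ when $B=n$ and $D=n^2$, so that $d=\Theta(n^2)$. Factors $d^{o(1)}$ are omitted.

| Method | Features | Kernel | Cost |
|---|---|---|---|
| Separate map per block (TensorSketch or Theorem 1) | Ordinary | Both | $\le d^{3/2}$ |
| Any one-layer map (Theorem 3) | Ordinary | $k_{\rm sum}$ | $\ge d^{3/2}$ |
| Any algorithm (Theorem 4) | Ordinary | Both | $\ge d^{\omega/2}$ |
| Hashing by matrix products (Theorem 5) | Ordinary | $k_{\rm pair}$ | $\le d^{\omega/2}$ |
| Multilevel features (Theorem 2) | Signed | Both | $\le d$ |

**Fastfood.** Mahabadi, Silwal, and Wagner (2026, Theorem 1.1) analyze the Fastfood map $F$ from $\mathbb R^d$ to the unit sphere of $\mathbb R^{2m}$, which costs $O((d+m)\log d)$. It is unbiased for $e^{-\|x-y\|^2/2}$. For all $t>0$ and $\eta\in(0,1)$, its error is at least $t$ with probability at most $\eta+2\exp(-mt^2/(4\log(2d/\eta)))$. Taking $\eta=1/(2m)$ and integrating gives

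$$\mathrm{Var}\langle F(x),F(y)\rangle=O(\log(4dm)/m). \tag{6}$$

They also prove a nearly linear lower bound on evaluation time. We know of no earlier result that ties the evaluation time of random features to $\omega$ from below.

**Alternating Circulant Random Features.** Mukuta, Ushiku, and Harada (2018) use $e^{-Wx}/\sqrt D$, where each column of $W$ comes from one of several circulant matrices. The estimate is unbiased for product semigroup kernels. Theorems 3 and 4 show that no choice of $W$, structured or not, gives (2) for (3) with nearly $D$ features.

**Sketches of Composite Kernels.** CountSketch (Charikar, Chen, and Farach-Colton 2002) handles linear kernels. TensorSketch (Pagh 2013; Pham and Pagh 2013; Ahle et al. 2020) handles their products. Applied to a sum, these methods pay about $D$ per term. Daniely et al. (2017) sample features of compositional kernels with probabilities fixed in advance, which is possible because their component kernels are normalized.

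**Matrix Multiplication.** It is known that $\omega<2.372$ (Alman et al. 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI 2026). Extracting a bilinear algorithm from a Taylor expansion goes back to Strassen (1973). Tensors whose blocks share one set of variables appear in Strassen (1987). The substitution in Lemma 3 is not ours: as we recall it, it is the separation step in the proof of $\omega\le 9/4$. We verify it in full, so none of our theorems depends on that preprint.

## 4 Signed Multilevel Random Features

We first construct fast features for a single product kernel. We then combine blocks so that the work spent on each follows its share of $k(x,x)$.

### 4.1 Method

**Hashing.** Let $\sigma_{bi},\sigma'_{bj}$ be independent random signs, and let $h$ be a random hash function independent of them. For an array $X=(X_{bij})$, put

$$(SX)_l=\sum_{h(b,i,j)=l}\sigma_{bi}\,\sigma'_{bj}\,X_{bij}. \tag{7}$$

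With one value of $b$ and of $j$ and a uniformly random $h$, this is CountSketch. With one value of $b$ and $h(i,j)=h_1(i)+h_2(j)\bmod m$, it is TensorSketch, which is applied to $u\otimes v$ by the fast Fourier transform.

**One block.** The exponential-semigroup factor $e^{-\beta\sqrt z}$ and the reciprocal-semigroup factor $\lambda/(z+\lambda)$ have the Lévy–Khintchine form

$$k_1(z)=\exp\Big(-\int\psi_z\,d\nu\Big),\qquad \psi_z(w)=1-e^{-wz}.$$

The densities of $\nu$ are $\frac{\beta}{2\sqrt\pi}w^{-3/2}$ and $w^{-1}e^{-\lambda w}$, respectively. In both cases $\gamma(w)=\min(1,w)$ is $\nu$-integrable. Since $\psi_x\psi_y=\psi_x+\psi_y-\psi_{x+y}$,

$$k_1(x+y)=k_1(x)\,k_1(y)\,e^{\langle\psi_x,\psi_y\rangle}, \tag{8}$$

with the inner product of $L^2(\nu)$. This identity also evaluates $\langle\psi_x,\psi_y\rangle$ in $O(1)$ steps.

We split the exponent by a regularized Nyström approximation (Williams and Seeger 2001). Choose nodes $\chi_1,\dots,\chi_s$ and $\delta>0$, and let $G$ be the Gram matrix of the $\psi_{\chi_a}$. Define

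$$\theta(x)=(G+\delta^2I)^{-1}\big(\langle\psi_{\chi_a},\psi_x\rangle\big)_{a\le s},\qquad \rho_x=\psi_x-\sum_a\theta_a(x)\psi_{\chi_a}.$$

For $x\in(0,1)^n$, let $z(x)\in\mathbb R^{sn}$ be the concatenation of the vectors $(G+2\delta^2I)^{1/2}\theta(x_j)$.

For each $j$, draw an independent Poisson process $\Pi_j$ of intensity $\gamma\,d\nu$, and give each of its points $w$ a random sign $\sigma_{jw}$. With an independent Fastfood map $F$, the features of $k=\prod_jk_1$ are

$$\Psi(x)=k(x)\,e^{\|z(x)\|^2/2}\,Z(x)\,F(z(x)),\qquad Z(x)=\prod_{j=1}^n\prod_{w\in\Pi_j}\Big(1+\frac{\sigma_{jw}\,\rho_{x_j}(w)}{\sqrt{\gamma(w)}}\Big). \tag{9}$$

The scalar $Z$ removes the bias of the finite-dimensional approximation.

**Sums.** It is convenient to work with estimates $\langle L(x),R(y)\rangle$ given by two maps. Setting $\Psi^\pm=(L\pm R)/2$ yields signed features with estimate $\frac12(\langle L(x),R(y)\rangle+\langle L(y),R(x)\rangle)$. This symmetrization preserves accuracy.

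Let $k=\sum_bk_b$. For every $b$ and $0\le\ell\le\lceil\log_2D\rceil$, draw an independent pair $(L_{b,\ell},R_{b,\ell})$ of accuracy $2^\ell$ for $k_b$. Set $L_{b,-1}=R_{b,-1}=0$.

Given $x$, compute the shares $\alpha_b(x)=k_b(x,x)/k(x,x)$, with $0/0=0$. Let $\ell_b(x)$ be the least $\ell\ge0$ with $2^\ell\ge D\alpha_b(x)$. Form

$$L(x)=\bigoplus_{b,\ \ell\le\ell_b(x)}\big(L_{b,\ell}(x),\,L_{b,\ell-1}(x)\big),\qquad R(x)=\bigoplus_{b,\ \ell\le\ell_b(x)}\big(R_{b,\ell}(x),\,-R_{b,\ell-1}(x)\big), \tag{10}$$

with zeros in the slots $\ell>\ell_b(x)$. Finally, apply the same CountSketch to both vectors, visiting only the occupied slots.

The telescoping in (10) follows multilevel Monte Carlo (Giles 2008). Its variance analysis resembles that of threshold sampling (Daliri et al. 2024). Signed features have previously been used for indefinite kernels (Liu et al. 2021).

### 4.2 Analysis

We begin with a version of the standard TensorSketch variance bound that allows any hash function with few collisions.

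**Lemma 1.** *Suppose that any two distinct triples collide under $h$ with probability at most $\kappa$. Then $E\langle SX,SY\rangle=\langle X,Y\rangle$ and $\mathrm{Var}\langle SX,SY\rangle\le8\kappa\|X\|^2\|Y\|^2$.*

*Proof.* The error is a sum over ordered pairs of distinct colliding triples. Each pair contributes a nonconstant multilinear monomial in the signs. Hence the mean error is zero, and the variance is the sum of the expected squared coefficients of these monomials.

A monomial of degree four arises from at most four ordered pairs. By Cauchy–Schwarz, these monomials contribute at most $4\kappa\|X\|^2\|Y\|^2$.

The monomial $\sigma'_{bj}\sigma'_{bj'}$ arises from the triples $(b,i,j)$ and $(b,i,j')$, for all $i$. By the Minkowski and Cauchy–Schwarz inequalities, its coefficient has $L^2$ norm at most

$$\sqrt\kappa\,\big(\|X_{b\cdot j}\|\|Y_{b\cdot j'}\|+\|X_{b\cdot j'}\|\|Y_{b\cdot j}\|\big).$$

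These monomials contribute at most $2\kappa\|X\|^2\|Y\|^2$. The same holds for the monomials $\sigma_{bi}\sigma_{bi'}$. □

Next we analyze a single block.

**Theorem 1.** *Let $k$ be the exponential-semigroup or reciprocal-semigroup kernel on $(0,1)^n$, with fixed $\beta$ or $\lambda$. For every $D\ge1$ there are ordinary features of accuracy $D$, dimension $\tilde O(D)$ and cost $\tilde O(n+D)$, with $E\|\Psi(x)\|^4=O(k(2x)^2)$.*

*Proof.* Take $\delta=1/(2nD)$. On each dyadic interval $[t,2t]\subset(0,1]$ that meets $[\delta^4,1]$, place $J=O(\log(1/\delta))$ Chebyshev nodes. Thus $s=O(\log^2(1/\delta))$.

The Bernstein ellipse of parameter 5 around $[t,2t]$ lies in the right half-plane, and $|\psi_x(w)|\le2\gamma(w)$ for $x$ inside it. Interpolation in $x$ therefore approximates $\psi_x$ within $O(5^{-J})\le\delta$ in $L^2(\nu)$. The squares of the Lagrange coefficients at Chebyshev nodes sum to at most 2. For $x\le\delta^4$ we use zero coefficients, since $\|\psi_x\|^2\le-\log k_1(x)=O(\delta^2)$.

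The vector $\theta(x)$ minimizes $\|\psi_x-\sum_a\theta_a\psi_{\chi_a}\|^2+\delta^2\|\theta\|^2$. Comparing it with these coefficients gives $\|\theta(x)\|=O(1)$ and

$$\|\rho_x\|=O(\delta),\qquad |\rho_x(w)|=O(\sqrt s)\,\gamma(w). \tag{11}$$

Expanding $\langle\rho_x,\rho_y\rangle$ gives

$$\langle\psi_x,\psi_y\rangle=\theta(x)^t(G+2\delta^2I)\theta(y)+\langle\rho_x,\rho_y\rangle. \tag{12}$$

Let $Y=Z(x)Z(y)$. A Poisson process of finite intensity $\mu$ satisfies $E\prod(1+f)=\exp\int f\,d\mu$ for bounded $f$. Averaging over the signs as well, we obtain

$$EY=\exp\sum_j\langle\rho_{x_j},\rho_{y_j}\rangle,$$

$$EY^2=\exp\sum_j\int\Big(\rho_{x_j}^2+\rho_{y_j}^2+4\rho_{x_j}\rho_{y_j}+\frac{\rho_{x_j}^2\rho_{y_j}^2}{\gamma}\Big)d\nu .$$

The first identity, with (8) and (12), shows that (9) is unbiased. By (11), both exponents are $O(ns\delta^2)=O(1/D)$ in absolute value.

Let $\Theta=\langle F(z(x)),F(z(y))\rangle$. By (6), dimension $\tilde O(D)$ gives $\mathrm{Var}\,\Theta\le1/D$. By independence,

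$$\mathrm{Var}(Y\Theta)=E[Y^2]\,\mathrm{Var}\,\Theta+(E\Theta)^2\,\mathrm{Var}\,Y=O(1/D).$$

Equations (8) and (12) give $k(x)^2e^{\|z(x)\|^2}\le k(2x)$. This proves the fourth moment bound, and it proves (2) after enlarging $D$ by a constant factor.

Computing $z(x)$ costs $O(ns^2)$. The Poisson processes have $O(n)$ points in expectation, so $Z(x)$ costs $O(ns)$. Fastfood costs $\tilde O(n+D)$. □

Now consider a family of kernels, each with a size $T$, such as its input dimension. Call the family **fast** if $k(x,x)$ costs $\tilde O(T)$ and if, for every $D\ge 1$, there is a pair $(L,R)$ such that:

- it has accuracy $D$, dimension $\tilde O(D)$ and cost $\tilde O(T+D)$;
- $E\|L(x)\|^4$ and $E\|R(x)\|^4$ are at most $\tilde O(1)\,k(x,x)^2$.

Here the hidden factors are powers of $\log(T+D)$, uniformly over the family. The kernels of Theorem 1, the Gaussian kernel and the linear kernel are fast.

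**Theorem 2.** *The sums of any number of kernels from a fast family form a fast family, and so do the products of two such kernels. In both cases sizes add. In particular, $k_{\rm pair}$, and $k_{\rm sum}$ with either factor of Theorem 1, have signed features of accuracy $D$, dimension $\tilde O(D)$ and cost $\tilde O(d+D)$.*

*Proof.* The inner product of the vectors in (10) telescopes to

$$\sum_b\langle L_{b,m_b}(x),R_{b,m_b}(y)\rangle,\qquad m_b=\min(\ell_b(x),\ell_b(y)).$$

The levels are not random, so this is unbiased. Since $2^{m_b}\ge D\min(\alpha_b(x),\alpha_b(y))$, its variance is at most

$$\frac{k(x,x)k(y,y)}{D}\sum_b\max(\alpha_b(x),\alpha_b(y))\le\frac{2\,k(x,x)k(y,y)}{D}.$$

The cost is $\sum_b\tilde O(T_b+D\alpha_b(x))=\tilde O(T+D)$. Minkowski's inequality, applied to the sum of the squared norms of the slots, gives the fourth moment bounds.

By Lemma 1, CountSketch with $m$ buckets adds variance at most $(8/m)E[\|L(x)\|^2\|R(y)\|^2]$ and multiplies the fourth moments by at most 9. Hence $m=\tilde O(D)$ suffices.

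For a product, take independent pairs and form $L_1\otimes L_2$ and $R_1\otimes R_2$. The estimate is unbiased, with variance at most $(2/D+1/D^2)k(x,x)k(y,y)$, and the fourth moments multiply. TensorSketch with $\tilde O(D)$ buckets compresses these tensors without forming them, and Lemma 1 applies again. In both cases, enlarging $D$ by a constant factor finishes the proof. □

For sums, the stored tables have size $\tilde O(d+BD)$, of which each input reads $\tilde O(d+D)$ entries. The estimated Gram matrix may be indefinite. A predictor $\sum_ic_i\hat k(x_i,x)$ is still linear in the features of $x$.

## 5 The Cost of Ordinary Features

We now show what the minus sign saves. Section 5.1 proves that ordinary features have derivatives of large rank. Sections 5.2 and 5.3 turn this into lower bounds, and Section 5.4 gives a matching algorithm. The positive constants $c,C$ depend only on $k_1$ and on the order $q$ of differentiation.

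### 5.1 Derivatives of an Unbiased Feature Map

Put $\mu=\langle\phi,\phi'\rangle/\|\phi\|^2$. By nondegeneracy and analyticity, there is a point at which $\mu\ne0$ and $\phi,\phi'$ are linearly independent. The norm of $\phi$ is strictly monotone near that point. We can therefore fix a compact interval $I\subset(0,1)$ of positive length on which both properties hold, and a point $x^*$ with $\|\phi(x^*)\|<\min_I\|\phi\|$.

**Lemma 2.** *Let $\Psi$ be ordinary features of accuracy $D\ge2$ for $k_{\rm sum}$, almost surely analytic near a point $x\in I^d$. Fix $q\ge2$ and positive integers $a_1,\dots,a_q$, and put $A=\prod_ra_r$. Suppose that*

$$n\ge C\log B,\qquad 2\sum_ra_r\le n,\qquad A\le cD/\log^{4q}D .$$

*Then there are directions $\xi_{b,r,i}\in\mathbb R^d$, for $b\le B$, $r\le q$ and $i\le a_r$, with pairwise disjoint supports and the following properties.*

1. *Almost surely, $\partial_{\xi_{b_1,1,i_1}}\cdots\partial_{\xi_{b_q,q,i_q}}\Psi(x)=0$ unless $b_1=\dots=b_q$.*
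2. *Let $Q_b$ be the matrix whose $A$ columns are these derivatives with $b_1=\dots=b_q=b$. With probability at least $1/2$, at least $B/2$ of the $Q_b$ have rank at least $3A/4$.*

*The same holds for $k_{\rm pair}$, at any point of almost sure analyticity, if $q=2$, $a_1,a_2\le n$ and $A\le cD$.*

*Proof.* **Linearity.** Let $\Phi=\bigoplus_b\Phi_b$ be the exact feature map, where $\Phi_b(x)=\bigotimes_j\phi(x_{bj})$. Unbiasedness says that $\Phi(y)\mapsto\Psi(y)$ preserves inner products, when $\Psi(y)$ is viewed as a square-integrable random vector. It therefore extends to a linear isometry $\Gamma$ on the closed span of the $\Phi(y)$.

A mixed difference quotient of $\Psi$ at $x$ converges in mean square to $\Gamma$ applied to the corresponding derivative of $\Phi$. It also converges almost surely to the derivative of $\Psi$. The two limits agree. Mixed derivatives of $\Phi$ across different blocks vanish, so the first claim holds whenever $\xi_{b,r,i}$ is supported in block $b$.

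Define the random bilinear form $\Delta(f,g)=\langle\Gamma f,\Gamma g\rangle-\langle f,g\rangle$, where the first inner product is Euclidean. By Cauchy–Schwarz and (2),

$$E|\Delta(f,g)|\le2\|f\|\|g\|,\qquad E|\Delta(\Phi(y),\Phi(y'))|\le\frac{\|\Phi(y)\|\|\Phi(y')\|}{\sqrt D}. \tag{13}$$

**Directions.** Fix $b$. Give each $(r,i)$ its own two coordinates $j,j'$ in block $b$. Let $\xi_{b,r,i}$ have entries proportional to $1/\mu(x_{bj})$ and $-1/\mu(x_{bj'})$ on these coordinates.

The derivative of $\phi(x_{bj})\otimes\phi(x_{bj'})$ in this direction is nonzero and orthogonal to that tensor. Scale the direction so that the two have equal norm. By compactness of $I$, its entries are then at most $C$ in absolute value. The $A$ vectors

$$e_{\mathbf i}=\partial_{\xi_{b,1,i_1}}\cdots\partial_{\xi_{b,q,i_q}}\Phi(x)\big/\|\Phi_b(x)\|$$

are orthonormal, and the columns of $Q_b$ are proportional to the $\Gamma e_{\mathbf i}$.

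**From values to derivatives.** For vectors $u^r\in\{\pm a_r^{-1/2}\}^{a_r}$, put $f_u=\sum_{\mathbf i}u^1_{i_1}\cdots u^q_{i_q}e_{\mathbf i}$. Let $y(t)$ agree with $x+\sum_{r,i}t_ru^r_i\xi_{b,r,i}$ on block $b$, and let all its other coordinates equal $x^*$. Then $f_u=\partial_{t_1}\cdots\partial_{t_q}g(0)$, where $g(t)=\Phi(y(t))/\|\Phi_b(x)\|$.

We claim that $g$ is holomorphic and bounded by $C$ on a polydisc $|t_r|\le c$. Uniformly for $x'\in I$ and small complex $\eta$,

$$\|\phi(x'+\eta)\|^2\le\|\phi(x')\|^2\exp\big(2\mu(x')\,\mathrm{Re}\,\eta+C|\eta|^2\big).$$

In block $b$, the linear terms cancel within each pair of coordinates, and the quadratic terms sum to $O(1)$. The other blocks contribute at most $B(\|\phi(x^*)\|/\min_I\|\phi\|)^{2n}\le1$ to $\|g\|^2$. This proves the claim.

Let $J=\lceil\log_2D\rceil$. For polynomials of degree at most $J$, Bernstein's inequality gives $|P'(0)|\le(2J/c)\max_{[-c/2,c/2]}|P|$. By duality, $P'(0)$ is a fixed finite combination of values on that interval, with total absolute weight at most $2J/c$.

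Apply this rule to $g$ in each variable. It is exact on the Taylor polynomial of degree $J$ in each variable. By Cauchy's estimates, the remainder is $O(2^{-J})$ on $[-c/2,c/2]^q$. We obtain real inputs $y_l$ and weights $\lambda_l$ with

$$\sum_l|\lambda_l|\,\|\Phi(y_l)\|\le CJ^q,\qquad \Big\|f_u-\sum_l\lambda_l\Phi(y_l)\Big\|\le CJ^q/D .$$

By (13), for all choices $u,u'$,

$$E|\Delta(f_u,f_{u'})|\le CJ^{2q}/\sqrt D. \tag{14}$$

**Rank.** Let $\mathbf\Delta$ be the matrix with entries $\Delta(e_{\mathbf i},e_{\mathbf i'})$. Choose the $2q$ sign vectors in $u,u'$ independently and uniformly. The multilinear Khintchine inequality shows that the average of $|\Delta(f_u,f_{u'})|$ over these signs is at least $c\|\mathbf\Delta\|_F/A$. Hence (14) and the bound on $A$ give

$$E\|\mathbf\Delta\|_F\le CAJ^{2q}/\sqrt D\le\sqrt A/8 .$$

With probability at least $3/4$ we thus have $\|\mathbf\Delta\|_F^2\le A/4$. The Gram matrix of the $\Gamma e_{\mathbf i}$ is the identity plus $\mathbf\Delta$, so its nullity is at most $\|\mathbf\Delta\|_F^2$. Markov's inequality, applied to the number of blocks where this fails, proves the second claim.

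**The quadratic kernel.** Here $\Phi_b=u_b\otimes v_b$. Take rescaled coordinate directions for which the mixed derivatives $e_{\mathbf i}$ are standard basis tensors. Splitting $u^1,u^2$ into positive and negative parts writes $f_u$ as a signed sum of four nonnegative tensors of rank at most one and norm at most 1. Each is a limit of multiples of vectors $\Phi(y)$. Thus (13) gives (14) with right side $16/\sqrt D$, and the rank argument is unchanged. □

### 5.2 Features with One Hidden Layer

Call a function of $x$ a *statistic* if it is a sum, or a product, of analytic functions of single coordinates. A **one-layer map** has the form

$$\Psi(x)=\sum_{l=1}^Hc_l\;g_l\big(f_{l1}(x),\dots,f_{lK}(x)\big), \tag{15}$$

with vectors $c_l$, analytic functions $g_l$ and statistics $f_{lm}$, all arbitrarily random. With $K=O(1)$, this includes Fourier and Laplace features for any weight matrix, TensorSketch of fixed degree, and the map (9). Each may be followed by any linear map.

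**Theorem 3.** *Fix an integer $r_0\ge1$. Suppose that $C\le D\le n^{r_0}$ and $n\ge C\log B$. Ordinary features of the form (15) with accuracy $D$ for $k_{\rm sum}$ satisfy*

$$KH\ge cBD/\log^CD,$$

*where the constants depend on $k_1$ and $r_0$.*

*Proof.* By Fubini's theorem, there is $x\in I^d$ such that, almost surely, each product statistic is either identically zero or nonzero at $x$. In the latter case it equals $\pm\exp$ of a sum near $x$. We may therefore assume that all statistics are sums.

Apply Lemma 2 with $q=2r_0+1$, $a_q=1$ and

$$a_1=\dots=a_{q-1}=\big\lfloor(cD/\log^{4q}D)^{1/(q-1)}\big\rfloor\le\sqrt n .$$

Form a matrix whose rows are indexed by a block $b$ and an output coordinate $o$, and whose columns are indexed by $(b',i_1,\dots,i_{q-1})$. Its entries are

$$\partial_{\xi_{b',1,i_1}}\cdots\partial_{\xi_{b',q-1,i_{q-1}}}\,\partial_{\xi_{b,q,1}}\Psi_o(x).$$

It is block diagonal with blocks $Q_b$. For some realization, its rank is at least $3BA/8$.

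On the other hand, $\partial_{\xi_{b,q,1}}f_{lm}$ depends only on the coordinates in the support of $\xi_{b,q,1}$, so the other derivatives do not act on it. The entry therefore equals

$$\sum_{l,m}\Big[(c_l)_o\,\partial_{\xi_{b,q,1}}f_{lm}(x)\Big]\cdot\Big[\partial_{\xi_{b',1,i_1}}\cdots\partial_{\xi_{b',q-1,i_{q-1}}}\big((\partial_mg_l)\circ f_l\big)(x)\Big].$$

The first factor depends only on the row and the second only on the column. Hence the rank is at most $KH$. □

For the two kernels of Theorem 1 this is tight up to logarithms, since concatenating $B$ copies of (9) gives $K=3$ and $H=\tilde O(BD)$. For blocks of size $d^\epsilon$ and $D=d$, the bound is $d^{2-\epsilon}$ up to logarithms, close to the cost of a dense matrix.

### 5.3 Arbitrary Algorithms

The second derivative in Lemma 2 has the form $\sum_bQ_b(u_b\otimes v_b)$. If every $Q_b$ were the identity, this would be a matrix product. The next lemma shows that no choice of high-rank $Q_b$ is substantially cheaper than the bound that $\omega$ gives for that product.

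**Lemma 3.** *Let $a\ge2$, and let $Q_1,\dots,Q_M$ be linear maps of rank at least $3a^2/4$ from $\mathbb R^a\otimes\mathbb R^a$ into a common space. Then the bilinear map $\mathcal B(u,v)=\sum_bQ_b(u_b\otimes v_b)$ has rank*

$$\rho\ge\frac{(Ma^2)^{\omega/3}}{3(1+\log_2a)}.$$

*Proof.* We first make the maps injective. Let $P,P'$ be independent uniformly random orthogonal matrices. The orthogonal projection onto $\ker(Q_b(P\otimes P'))$ has expectation $(\dim\ker Q_b)/a^2$ times the identity.

The dimension of the intersection of two subspaces is at most the trace of the product of their projections. Hence, for any given subspace, some $P,P'$ make its intersection with this kernel at most a quarter as large in dimension. After $J=1+\lfloor\log_2a\rfloor$ choices, the kernels have trivial intersection.

Make these choices for each $b$, and stack the corresponding $J$ copies of $\mathcal B$. The result is a map $\mathcal B'(u,v)=\sum_bQ'_b(u_b\otimes v_b)$ of rank at most $J\rho$, with every $Q'_b$ injective.

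We now separate the blocks, working over $\mathbb C$. Take variables $U_{bi},V_{bj}\in\mathbb C^a$ for $1\le b,i,j\le M$, a primitive $3M$-th root of unity $\zeta$, and $\varepsilon\ne0$. For $0\le r<3M$, substitute

$$u^r_b=\sum_i\zeta^{r(i-2b)}\varepsilon^{bi-b^2}U_{bi},\qquad v^r_b=\sum_j\zeta^{-rj}\varepsilon^{-bj}V_{bj}.$$

For $1\le g\le M$, consider

$$O_g=\frac{\varepsilon^{g^2}}{3M}\sum_r\zeta^{2rg}\,\mathcal B'(u^r,v^r).$$

Since $|i-j-2b+2g|<3M$, the sum over $r$ retains exactly the terms with $i-j=2(b-g)$. For these terms the exponent of $\varepsilon$ is $g^2+b(i-j)-b^2=(b-g)^2$. Consequently,

$$\lim_{\varepsilon\to0}O_g=Q'_g\Big(\sum_iU_{gi}\otimes V_{gi}\Big).$$

Apply a left inverse of $Q'_g$ to each $O_g$. This gives $M$ independent products of an $a\times M$ and an $M\times a$ matrix, with total border rank at most $3MJ\rho$. Inequality (5) finishes the proof. □

**Theorem 4.** *Let $a\ge2$ and $D\ge 2$. For $k_{\rm sum}$, suppose that $n\ge C\log B$, $4a\le n$ and $a^2\le cD/\log^8D$. For $k_{\rm pair}$, suppose that $a\le n$ and $a^2\le cD$. Then ordinary features of accuracy $D$ have cost at least*

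$$c\,(Ba^2)^{\omega/3}/\log a,$$

*even if affine operations are not counted. In particular, for $B=n$, $D=n^2$ and large $n$, the cost is at least $c\,n^\omega/\log^9n$.*

*Proof.* Let $\tau$ be the cost. We first remove branching. A realization of the program has countably many finite execution paths. Along each path, the computed quantities are analytic on an open set of inputs.

A comparison or rounding can be locally nonconstant only on the zero set of an analytic function that does not vanish identically nearby. The union of these sets has measure zero. By Fubini's theorem, there is a point $x$ near which the program almost surely follows a single path. For $k_{\rm sum}$, choose it in $I^d$.

Apply Lemma 2 with $q=2$ and $a_1=a_2=a$. With probability at least $2/3$, the program uses at most $3\tau$ nonaffine operations at $x$. Fix a realization for which this bound and both conclusions of the lemma hold.

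Write $\partial_u$ and $\partial_v$ for differentiation along $\sum u_{bi}\xi_{b,1,i}$ and $\sum v_{bj}\xi_{b,2,j}$. Then

$$\partial_u\partial_v\Psi(x)=\sum_bQ_b(u_b\otimes v_b). \tag{16}$$

An operation $f=g(f_1,f_2)$ satisfies

$$\partial_u\partial_vf=\sum_{l=1}^2(\partial_lg)\,\partial_u\partial_vf_l+\sum_{l=1}^2(\partial_uf_l)\Big(\sum_{m=1}^2(\partial_l\partial_mg)\,\partial_vf_m\Big).$$

At the fixed point $x$, the derivatives of $g$ are constants. Each operation thus introduces at most two new products of a linear form in $u$ and a linear form in $v$. An affine operation introduces none. Hence (16) has rank at most $6\tau$.

Restrict to the $M\ge B/2$ blocks of high rank and apply Lemma 3. For the last statement, take $a=\lfloor cn/\log^4n\rfloor$ and use $\omega\le3$. □

### 5.4 A Matching Algorithm

For the upper bound, we choose the hash function in (7) so that evaluating the sketch consists of matrix products.

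**Theorem 5.** *Let $k$ have the form (4), where $u_b,v_b$ are arbitrary explicitly given vectors of total length $d$. For every $\epsilon>0$ and $D\ge2$, there are ordinary features of accuracy $D$, dimension $O(D)$ and cost $O\big((d+D)D^{\omega/2-1+\epsilon}\big)$.*

*Proof.* Let $N$ be the least power of two with $N^2\ge16D$. Pad $u_b$ and $v_b$ to a common length $n_b$ that is a power of two. This increases $d$ by at most a constant factor.

Apply (7) to $X=\bigoplus_bu_b\otimes v_b$, with $N^2$ buckets. Below, different blocks are hashed independently and each triple is hashed uniformly. Triples from different blocks therefore collide with probability $1/N^2$. By Lemma 1, it suffices to bound the collision probability within a block by $2/N^2$.

Consider the $B_n$ blocks of length $n$.

*Case $n\le N$.* Give each block a random group $g_b$ among $(N/n)^2$ groups, and two random permutations $\pi_b,\pi'_b$. Put $h(b,i,j)=(g_b,\pi_b(i),\pi'_b(j))$. There are no collisions within a block.

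The output of a group with $t$ blocks is the product of an $n\times t$ and a $t\times n$ matrix. It is computed by $\lceil t/n\rceil$ square products. The total cost is $O((B_nn+N^2)\,n^{\omega-2+\epsilon})$.

*Case $N<n\le N^2$.* Put $a=N^2/n$ and $m=n/a$, so that $a<N$ and $a^2m=N^2$. Let $\pi_b,\pi'_b$ be random bijections onto $\{1,\dots,a\}\times\mathbb Z_m$, and put

$$h(b,i,j)=\big(\pi_b(i)_1,\ \pi'_b(j)_1,\ \pi_b(i)_2+\pi'_b(j)_2\big).$$

Within a block, a collision requires both $i\ne i'$ and $j\ne j'$. It then has probability $(m-1)/(n-1)^2\le2/N^2$.

After a Fourier transform over $\mathbb Z_m$, the output consists of $m$ products of an $a\times B_n$ and a $B_n\times a$ matrix. The cost is $O((B_nn+N^2)(a^{\omega-2+\epsilon}+\log N))$.

*Case $n>N^2$.* Use TensorSketch on each block. The collision probability is $1/N^2$, and the cost is $O(B_nn\log N)$.

Only $O(\log N)$ lengths fall under the first two cases, and $\sum_nB_nn=O(d)$. Adding the costs proves the theorem. □

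Theorems 4 and 5 together determine the exponent.

**Corollary 1.** *For $B=n$ and $D=n^2$, the least cost of ordinary features of accuracy $D$ for $k_{\rm pair}$ is $d^{\omega/2+o(1)}$, where $d=2n^2$. It is $d^{1+o(1)}$ if and only if $\omega=2$.*

The bound $\omega<2.372$ gives cost $O(d^{1.186})$, and $\omega\le9/4$ gives $d^{9/8+o(1)}$.

## 6 Conclusion

We studied exactly unbiased random features with variance $k(x,x)k(y,y)/D$ for sums of semigroup kernels. One exponential-semigroup or reciprocal-semigroup kernel on the unit cube has such features in nearly linear time. For a sum of $\sqrt d$ of them, nearly linear-time ordinary features would imply $\omega=2$, and one-layer maps cannot achieve that cost at all. For the quadratic kernel the optimal exponent is exactly $\omega/2$. Signed multilevel features have nearly linear cost in all these cases.

The results are asymptotic, and we have run no experiments. For these two sums of product kernels with $B=n$ and $D=d$, the optimal cost of ordinary features lies between $d^{\omega/2}$ and $d^{3/2}$ up to logarithms, and we have not determined it. Whether the lower bounds extend to biased estimates also remains open.

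## References

Ahle, T. D.; Kapralov, M.; Knudsen, J. B. T.; Pagh, R.; Velingker, A.; Woodruff, D. P.; and Zandieh, A. 2020. Oblivious sketching of high-degree polynomial kernels. In *SODA*.

Alman, J.; Duan, R.; Vassilevska Williams, V.; Xu, Y.; Xu, Z.; and Zhou, R. 2025. More asymmetry yields faster matrix multiplication. In *SODA*.

Berg, C.; Christensen, J. P. R.; and Ressel, P. 1984. *Harmonic Analysis on Semigroups*. Springer.

Charikar, M.; Chen, K.; and Farach-Colton, M. 2002. Finding frequent items in data streams. In *ICALP*.

Daliri, M.; Freire, J.; Musco, C.; Santos, A.; and Zhang, H. 2024. Sampling methods for inner product sketching. *PVLDB* 17.

Daniely, A.; Frostig, R.; Gupta, V.; and Singer, Y. 2017. Random features for compositional kernels. arXiv:1703.07872.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3):607–617.

Le, Q.; Sarlós, T.; and Smola, A. 2013. Fastfood: Approximating kernel expansions in loglinear time. In *ICML*.

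Liu, F.; Huang, X.; Chen, Y.; and Suykens, J. A. K. 2021. Fast learning in reproducing kernel Krein spaces via signed measures. In *AISTATS*.

Mahabadi, S.; Silwal, S.; and Wagner, T. 2026. Random Fourier features in near-linear time. arXiv:2610.14751.

Mukuta, Y.; Ushiku, Y.; and Harada, T. 2018. Alternating circulant random features for semigroup kernels. In *AAAI*.

OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Pagh, R. 2013. Compressed matrix multiplication. *ACM Transactions on Computation Theory* 5(3).

Pham, N., and Pagh, R. 2013. Fast and scalable polynomial kernels via explicit feature maps. In *KDD*.

Rahimi, A., and Recht, B. 2007. Random features for large-scale kernel machines. In *NIPS*.

Schönhage, A. 1981. Partial and total matrix multiplication. *SIAM Journal on Computing* 10(3):434–455.

Strassen, V. 1973. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264:184–202.

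Strassen, V. 1987. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376:406–443.

Williams, C. K. I., and Seeger, M. 2001. Using the Nyström method to speed up kernel machines. In *NIPS*.

Yang, J.; Sindhwani, V.; Fan, Q.; Avron, H.; and Mahoney, M. W. 2014. Random Laplace feature maps for semigroup kernels on histograms. In *CVPR*.
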